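\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Frontier estimation from a limited number of sums:\\ optimality of high power-transformed data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a smooth frontier can be estimated from a given number of sums of transformed observations, computed in finite precision. More generally, we allow any statistic of a given size that can be updated in any order. For a bivariate sample, uniform under a $\beta$-H\"older frontier with $\beta>1$, logarithmically many sums give the pointwise rate $n^{-2\beta/(3\beta+1)}$, and no choice of transformations does better. Earlier power-transform estimators stop at $n^{-1/2}$. With $d$ covariates, recovering the whole frontier at the minimax rate takes $n^{d/(d+2)}$ sums for every $\beta\geq2$, even when the frontier is known to be affine. For $d\leq2$ we obtain the entire trade-off between size and risk. These results are sharp up to logarithmic factors and extend to non-sharp boundaries. The bounds are attained by local polynomials fitted to kernel centroids of high power-transformed data.
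\end{abstract}

\section{Introduction}

Consider a sample $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, from a distribution with support
$$
S=\{(x,y)\in E\times\mathbb{R};\ 0\leq y\leq g(x)\},\qquad E=[0,1]^d .
$$
To estimate the \textit{frontier} $g$, Girard and Jacob~\cite{GJ1} take the $p$th root of a kernel regression of $(p+1)Y^p$ on $X$, with $p\to\infty$ and bandwidth $h\to0$. This estimator is a function of two sums, yet it is essentially minimax for Lipschitz frontiers when $Y$ is conditionally uniform. In~\cite{GJ2}, for $d=1$, they seek to exploit higher smoothness by a local polynomial regression. Their variance is of order $1/(nhp)$ and they need $hp\to0$, so the error bound stays above $n^{-1/2}$ whatever the degree. The high order moment estimators of~\cite{GGS1,GGS2} are also studied with $hp\to0$. In contrast, the minimax rate for a $\beta$-H\"older frontier is $n^{-\beta/(\beta+d)}$. It is reached by solving linear programs on the raw data, see~\cite{KT,HPT,JMR}.

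This leaves a basic question. How much can smoothness improve an estimator built from sums $\sum_i\varphi(X_i,Y_i)$, when the transformations $\varphi$ are chosen as well as possible? In ordinary regression, a bounded number of sums gives the minimax rate at a point~\cite{FG}. We show that frontiers behave differently. In the model of~\cite{GJ2}, up to logarithmic factors, the following holds.
\begin{itemize}
\item The best pointwise rate available from logarithmically many sums is $n^{-2\beta/(3\beta+1)}$. For every $\beta>1$, it lies strictly between $n^{-1/2}$ and the minimax rate.
\item The minimax rate at a point takes $n^{(\beta-1)/(3\beta+3)}$ sums.
\item The minimax rate on all of $E$ takes $n^{1/3}$ sums for every $\beta\geq2$. This remains true for a straight line, which has only two parameters.
\end{itemize}
The lower bounds hold for all statistics with values in a finite commutative semigroup. These include floating-point sums, maxima and their combinations.

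The upper bounds use the power transform, with the two smoothing steps separated. Fix $t,\Delta>0$. For each \textit{node} $v$ in a finite part of $\Delta\mathbb{Z}^d$, put
$$
W_{i,v}=Y_i^p\exp\left(-\frac{p|X_i-v|^2}{2t}\right)\mathbf{1}\{Y_i\geq1/2\},
$$
and compute, from $d+3$ sums,
\begin{equation}
\label{centroid}
(\widehat x_v,\widehat y_v)=\frac{\sum_iW_{i,v}(X_i,Y_i)}{\sum_iW_{i,v}},\qquad
\widehat s_v^{\,2}=\frac{\sum_iW_{i,v}|X_i|^2}{\sum_iW_{i,v}}-|\widehat x_v|^2 .
\end{equation}
The node is \textit{retained} if the denominator is positive and $\widehat s_v^{\,2}\leq n^{-2}$. On a cube $A\subset E$ of side $h$, the estimator $\widehat g_n$ is the polynomial $\Lambda$ of degree at most $k$ which solves
\begin{equation}
\label{lp}
\min\int_A\Lambda\quad\text{subject to}\quad\Lambda(\widehat x_v)\geq\widehat y_v\ \text{ for all retained $v$ with }\widehat x_v\in A .
\end{equation}
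We take the solution of least $L^2$ norm and truncate it to the a priori range $[1,4]$ of $g$. If there is no solution, we set $\widehat g_n=1$.

The Gaussian kernel has bandwidth $\sqrt{t/p}$, whose product with $p$ will tend to infinity. This is the opposite of the regime in~\cite{GJ1,GJ2}. In the coordinates $(x,\log y)$, the weights then concentrate where a descending paraboloid first meets the sample. The contact is tangential whatever the slope of $g$, and $\widehat x_v$ records where it occurs.

Several ingredients have earlier sources. Applied to raw data, programs such as~(\ref{lp}) are classical~\cite{KT,JMR,STM}. Probing a convex set by curved surfaces centred on a grid goes back to Dudley~\cite{Dud}. It underlies the worst-case geometric summaries of~\cite{AHV}, which have size $\delta^{-d/2}$ at accuracy $\delta$. High power sums serve as a geometric sketch in~\cite{AN}. For semigroup-valued statistics see~\cite{Lau}, and for related models of computation see~\cite{FMSSS,ACHPWY}. Our lower bound borrows the entropy argument for the index problem of communication complexity~\cite{KNR,BJKS}. The new steps are to hide an index problem inside an independent sample, along a random paraboloid, and to obtain the sharp dependence on the size through a variance bound.

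Section~\ref{preli} sets out the model and three propositions. The risk of $\widehat g_n$ is bounded in Section~\ref{upper}, and the matching lower bounds are given in Section~\ref{lower}. Section~\ref{illus} lists the exponents in the bivariate case. The proof of the main inequality and the auxiliary results form two appendices.

\section{Preliminary results}
\label{preli}

Fix $\gamma\geq1$, $1<\beta\leq\infty$, and a constant $L$ that is large enough in terms of $d$ and $\gamma$. For $\beta<\infty$, let $k$ be the largest integer less than $\beta$. Let $\Sigma(\beta)$ be the set of functions $g:E\to[1,4]$ whose derivatives up to order $k$ are bounded by $L$, those of order $k$ being $(\beta-k)$-H\"older with constant $L$. By convention, $\Sigma(\infty)$ is the set of \textit{affine} functions $E\to[1,4]$, and then $k=1$ and $1/\beta=0$.

The model $\mathcal{P}$ consists of the laws with frontier $g\in\Sigma(\beta)$ such that $X$ has a density between $1/L$ and $L$ on $E$ and
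\begin{equation}
\label{tail}
L^{-1}s^\gamma\leq\PP(Y\geq g(x)-s\mid X=x)\leq Ls^\gamma,\qquad x\in E,\ 0\leq s\leq1 .
\end{equation}
The conditionally uniform case has $\gamma=1$. We write
$$
\alpha=\min(\beta,2),\qquad\lambda=\gamma+d/\beta,\qquad\rho_n^*=n^{-1/\lambda},
$$
so that $\rho_n^*$ is the usual minimax rate. An interior point $x_0$ of $E$ is fixed. The letters $c,C$ denote positive constants depending only on $d,\beta,\gamma,L$. All statements are for $n$ large enough in terms of these parameters and $x_0$.

A \textit{summary of size} $B\geq1$ is a statistic
$$
T=\psi(Z_1)\oplus\dots\oplus\psi(Z_n),
$$
where $\psi$ is a measurable map into a set of at most $2^B$ elements, and $\oplus$ is an associative and commutative operation on this set. Both may depend on $n$ and on the model. We define
$$
\RR_n^{\loc}(B)=\inf\sup_{\mathcal{P}}\E|\widetilde g(x_0)-g(x_0)|,\qquad
\RR_n^{\glob}(B)=\inf\sup_{\mathcal{P}}\E\|\widetilde g-g\| .
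$$
The infima run over all summaries $T$ of size $B$ and all estimators $\widetilde g$ that are functions of $T$. The norm is any Lebesgue norm on $E$, from $L^1$ to $L^\infty$.

Some limit on precision is necessary, since one exact real sum can encode a whole discretized sample. The first proposition, proved in Appendix~II, shows that a floating-point sum costs $O(\log n)$ bits, even with the very wide range of values that high powers require.

\begin{proposition}
\label{prop1}
Let $a\geq1$ be an integer, and let $\varphi_1,\dots,\varphi_M$ be measurable functions bounded in absolute value by $n^{n^a}$. There is a summary of size at most $C_aM\log n$ which determines each sum $\sum_i\varphi_j(Z_i)$ with error at most
$$
n^{-a}\max\left\{\max_i|\varphi_j(Z_i)|,\ n^{-n^a}\right\}.
$$
\end{proposition}

From now on, the sums in~(\ref{centroid}) are computed in this way, with $a=4$.

\begin{remark}
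Summaries also cover every recursive algorithm with $2^B$ states whose output never depends on the order of the data. Indeed, call two data sequences equivalent if they give the same output after every continuation. There are at most $2^B$ classes, and they form a commutative semigroup under concatenation. Compare~\cite{FMSSS}.
\end{remark}

Both the upper and the lower bounds are governed by the following scales. For $0<t\leq1$, define $w$, $\eps$ and $N$ by
\begin{equation}
\label{scales}
\eps=w^2/t,\qquad nw^d\eps^\gamma=1,\qquad N=(t/w)^d=nt^d\eps^\gamma .
\end{equation}
Thus a cap of width $w$ and depth $\eps$, cut by a paraboloid of curvature $1/t$, holds about one observation. A cube of side $t$ has room for about $N$ such caps. Note that
\begin{equation}
\label{scales2}
n^2t^d\eps^{2\gamma+d}=1,\qquad N=(nt^{\gamma+d})^{d/(2\gamma+d)} .
\end{equation}
Choose $L'\geq1$ such that all $g\in\Sigma(\beta)$ satisfy $|\nabla\log g|\leq L'$ and
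$$
|\log g(x')-\log g(x)-\nabla\log g(x)\cdot(x'-x)|\leq L'|x'-x|^\alpha,\qquad x,x'\in E .
$$

\begin{proposition}
\label{prop2}
There is a constant $C_1$ with the following property. Let $1/n\leq\delta\leq1$, $h=\delta^{1/\beta}$ and $p=5\eps^{-1}\log n$. Suppose that
$$
H:\quad\eps\leq\tfrac1{12},\qquad4L'tw^{\alpha-2}\leq1,\qquad\Delta\geq w,\qquad
(h/\Delta)^d\min(1,\delta/\eps)^\gamma\geq C_1\log n .
$$
Let $A\subset E$ be a cube of side $h$, and let the nodes include all grid points within distance $L't+\sqrt d\,\Delta$ of $A$. Then, uniformly over $\mathcal{P}$,
$$
\PP\left(\sup_A|\widehat g_n-g|>C\delta\right)\leq n^{-d-1}.
$$
\end{proposition}

\begin{proof}
By $H$ and~(\ref{scales}), both $w$ and $\eps$ lie in $[1/n,1]$. Hence nonzero weights satisfy $|\log W_{i,v}|\leq Cn^2\log n$, and rounding changes the quantities in~(\ref{centroid}) by at most $Cn^{-4}$. At a retained node, the weighted standard deviation of the $X_i$ is at most $C/n$. Since $Y_i\leq g(X_i)$ and $g$ is Lipschitz, every point used in~(\ref{lp}) satisfies
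\begin{equation}
\label{below}
\widehat y_v\leq g(\widehat x_v)+C/n .
\end{equation}

Divide $A$ into $J_0^d$ equal cubes, with $J_0$ as in Lemma~\ref{lemfit}, and let $A'$ be one of them. We show that, with high probability, some retained node has
\begin{equation}
\label{good}
\widehat x_v\in A',\qquad\widehat y_v\geq g(\widehat x_v)-C\delta .
\end{equation}
Since $h/\Delta\to\infty$, the cube $A'$ contains $c(h/\Delta)^d$ disjoint balls of radius $9\sqrt d\,\Delta$. Take one of them, with centre $x_1$, and let $v$ be the grid point nearest to $x_1-t\nabla\log g(x_1)$. It is a node. The function $\Phi(x)=\log g(x)-|x-v|^2/(2t)$ satisfies $|\nabla\Phi(x_1)|\leq\sqrt d\,\Delta/t$. By $H$, with $r=|x'-x|$,
\begin{equation}
\label{quad}
\left|\Phi(x')-\Phi(x)-\nabla\Phi(x)\cdot(x'-x)+\frac{r^2}{2t}\right|\leq L'r^\alpha\leq\frac{\max(r,w)^2}{4t}.
\end{equation}
Taking $x=x_1$ shows that a maximizer $x^*$ of $\Phi$ on $E$ lies within $4\sqrt d\,\Delta$ of $x_1$. It is therefore interior, and $\nabla\Phi(x^*)=0$. Introduce
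\begin{align*}
\mathcal{C}&=\{(x,y)\in S;\ \log y-|x-v|^2/(2t)\geq\Phi(x^*)-3\eps\},\\
\mathcal{C}'&=\{(x,y)\in S;\ |x-x^*|\leq w,\ y\geq g(x)-\min(\delta,\eps)/2\},
\end{align*}
and apply~(\ref{quad}) at $x^*$. On $\mathcal{C}$, we have $|x-x^*|\leq4w$ and $y\geq g(x)-12\eps$. On $\mathcal{C}'$, we have $\log y-|x-v|^2/(2t)\geq\Phi(x^*)-2\eps$. In particular $\mathcal{C}'\subset\mathcal{C}$, and the caps $\mathcal{C}$ of different balls are disjoint. By~(\ref{tail}) and~(\ref{scales}),
$$
n\PP(Z_1\in\mathcal{C})\leq C,\qquad n\PP(Z_1\in\mathcal{C}')\geq c\min(1,\delta/\eps)^\gamma .
$$

Call the ball successful if $\mathcal{C}$ contains exactly one observation and this observation is in $\mathcal{C}'$. Its weight then exceeds every other weight by a factor $e^{p\eps}=n^5$. So $(\widehat x_v,\widehat y_v)$ is within $Cn^{-4}$ of it, $\widehat s_v^{\,2}\leq Cn^{-4}$, and~(\ref{good}) holds.

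If the sample size were Poisson with mean $n$, the balls would succeed independently, each with probability at least $c\min(1,\delta/\eps)^\gamma$. This Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. Hence, for the actual sample, all balls fail with probability at most $e\sqrt n\,n^{-cC_1}$. For $C_1$ large, (\ref{good}) thus holds in all the cubes $A'$ with probability at least $1-n^{-d-1}$.

On this event, let $\Lambda_0$ be the Taylor polynomial of $g$ at the centre of $A$, raised by $C\delta$. By~(\ref{below}) it is feasible in~(\ref{lp}), and $|\Lambda_0-g|\leq C\delta$ on $A$. Let $\Lambda$ be feasible with $\int_A\Lambda\leq\int_A\Lambda_0$. By~(\ref{good}), $\Lambda-\Lambda_0\geq-C\delta$ somewhere in each $A'$, so Lemma~\ref{lemfit} gives $\sup_A|\Lambda-\Lambda_0|\leq C\delta$. These $\Lambda$ form a nonempty compact set. Thus~(\ref{lp}) has a solution, and every solution is within $C\delta$ of $g$.
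\end{proof}

We now describe the laws used for the lower bounds. Let $0<h\leq t\leq1$ and $0<\delta\leq1/2$. In a cube $I\subset E$ of side $t$, choose $J=\lfloor t/h\rfloor^d$ non-overlapping cubes $A_1,\dots,A_J$ of side $h$. Fix a smooth function $K:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one at the centre. Let $K_j$ be its rescaled copy on $A_j$, extended by zero. When $\beta=\infty$, take instead $h=t=1$ and $K\equiv1$. For $\ell(x)=b_0+b\cdot x$, put
\begin{align*}
f_0(x,y)&=(\ell(x)-y)^{\gamma-1}\mathbf{1}\{0\leq y<\ell(x)\},\\
f_j(x,y)&=(\ell(x)+\delta K_j(x)-y)^{\gamma-1}\mathbf{1}\{\ell(x)\leq y<\ell(x)+\delta K_j(x)\}.
\end{align*}
Let $\theta=(b_0,b,j,\mathcal{J})$ have independent uniform components, with $b_0\in[2,3]$, $b\in[0,1/(2d)]^d$, $j\in\{1,\dots,J\}$ and $\mathcal{J}\subset\{1,\dots,J\}$.

The law with density proportional to $f_0+\sum_{i\in\mathcal{J}}f_i$ has frontier $\ell+\delta\sum_{i\in\mathcal{J}}K_i$. It satisfies~(\ref{tail}), because $\min(s,r)^\gamma+(s-r)_+^\gamma$ lies between $2^{1-\gamma}s^\gamma$ and $s^\gamma$ for $r,s\geq0$. It belongs to $\mathcal{P}$ if $\beta=\infty$ or $\delta\leq ch^\beta$. For $\gamma=1$ it is uniform on its support.

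Let $P_{\theta,0}$ and $P_{\theta,1}$ be the laws attached to $\mathcal{J}\setminus\{j\}$ and $\mathcal{J}\cup\{j\}$. If $Q_\theta$ has density proportional to $f_j$, then
\begin{equation}
\label{mixture}
P_{\theta,1}=(1-\pi_\theta)P_{\theta,0}+\pi_\theta Q_\theta,\qquad\pi_\theta\leq\tfrac12,\qquad n\pi_\theta\asymp m:=nh^d\delta^\gamma .
\end{equation}
Given a summary $T$, let $d_\theta$ be the total variation distance between its laws under $P_{\theta,0}$ and $P_{\theta,1}$. The full sample separates these two hypotheses as soon as $m$ is large. The next inequality, proved in Appendix~I, shows that a small summary cannot.

\begin{proposition}
\label{prop3}
Suppose that $w\leq h$ and $\delta\leq\eps$, and put $q=(w/h)^{\min(d,2\gamma)}$. For every summary of size $B$,
$$
\E_\theta\,d_\theta\leq C\sqrt{\frac{Bm}{N}\,(1+mq)} .
$$
\end{proposition}

\section{Risk of $\widehat g_n$}
\label{upper}

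The rates are
\begin{align}
\rho_n^{\loc}(B)&=\max\left\{\rho_n^*,\ \left(n^2B^{2+d/\gamma}\right)^{-1/(2\gamma+d+d/\beta)}\right\},\label{rloc}\\
\rho_n^{\glob}(B)&=\max\left\{\rho_n^*,\ \left(Bn^{2\gamma/(2\gamma+d)}\right)^{-1/\lambda},\ B^{-\beta/d}\right\},\label{rglob}
\end{align}
where the term $B^{-\beta/d}$ is omitted if $\beta=\infty$. They equal $\rho_n^*$ exactly when $B$ is at least, respectively,
\begin{equation}
\label{critical}
B_n^{\loc}=n^{\frac{d}{2\gamma+d}\cdot\frac{\gamma(1-1/\beta)}{\lambda}},\qquad
B_n^{\glob}=n^{\frac{d}{\alpha\gamma+d}} .
\end{equation}
A statement without superscript applies to both problems.

\begin{theorem}
\label{th1}
For every $d\geq1$ and every $B\geq1$,
$$
\RR_n(CB\log^2n)\leq C\rho_n(B)\log^2n .
$$
Whenever this bound is nontrivial, it is attained by $\widehat g_n$ with at most $CB\log n$ sums.
\end{theorem}

\begin{proof}
Put $\delta=C_2\rho_n(B)\log^2n$, with $C_2$ large. If $\delta>1$, a constant estimator suffices. Otherwise let $h=\delta^{1/\beta}$ and $c_0=1/(4L')$. Once $t$ is chosen, define $\Delta$ by equality in the last condition of $H$:
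\begin{equation}
\label{spacing}
(h/\Delta)^d=C_1\max(1,\eps/\delta)^\gamma\log n .
\end{equation}
By~(\ref{scales}), the condition $\Delta\geq w$ reads $\min\{(h/w)^d,n\delta^\lambda\}\geq C_1\log n$. As $n\delta^\lambda\geq C_2\log^2n$, it reduces to
\begin{equation}
\label{room}
(h/w)^d\geq C_1\log n .
\end{equation}

\textit{Local problem.} Take $t=c_0h$ and a cube $A$ containing $x_0$. Since $\delta\geq\rho_n^*$, (\ref{scales2}) gives $(h/w)^d\asymp N\geq cB_n^{\loc}$, which is a positive power of $n$. Hence~(\ref{room}) holds, and $\eps=tN^{-2/d}\to0$. Again by~(\ref{scales2}),
$$
(\eps/\delta)^{2\gamma+d}\asymp n^{-2}\delta^{-(2\gamma+d+d/\beta)} .
$$
We have $\rho_n^{\loc}(B)\leq\delta\leq C_2n^{-2/(2\gamma+d+d/\beta)}\log^2n$, and therefore
$$
(\log n)^{-C}\leq(\eps/\delta)^\gamma\leq CB .
$$
The second condition of $H$ is immediate if $\beta\geq2$. If $\beta<2$, it follows from
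$$
tw^{\beta-2}=t^{\beta/2}\eps^{\beta/2-1}\leq h^{\beta(\beta-1)/2}(\log n)^C\to0 .
$$
By~(\ref{spacing}), the number of nodes is at most $C(h/\Delta)^d\leq CB\log n$.

\textit{Global problem.} Choose $t$ so that $t=c_0w^{2-\alpha}$. Then $w\asymp n^{-1/(\alpha\gamma+d)}$ and $\eps=w^\alpha/c_0$, and the first two conditions of $H$ hold. If $\beta>2$, then $h/w$ exceeds a positive power of $n$. If $\beta\leq2$, then $(h/w)^d\geq c(C_2\log^2n)^{d/\beta}$. In both cases~(\ref{room}) holds.

Cover $E$ by $\lceil1/h\rceil^d\leq(2n)^d$ cubes of side $h$ contained in $E$, and assign each point to one of them. The total number of nodes is at most
$$
C\Delta^{-d}\leq C\max\left(\delta^{-d/\beta},\ \eps^\gamma\delta^{-\lambda}\right)\log n\leq CB\log n .
$$
The last step uses~(\ref{rglob}), and the inequality $\eps\leq\delta$ when $\beta\leq2$.

In both problems, Proposition~\ref{prop2} bounds the error by $C\delta$ outside an event of probability $C/n$. On that event the error is at most $3$, so the risk is at most $C\delta$. Proposition~\ref{prop1} gives the size.
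\end{proof}

\begin{remark}
For $\beta\geq2$, the constant $L'$ can be chosen independently of $\beta$, and Proposition~\ref{prop2} applies with $t=c_0$ and $\Delta=w$. A single family of $O(n^{d/(2\gamma+d)})$ sums thus yields the uniform risk $O(\rho_n^*\log^2n)$ for every $\beta\geq2$. Only the final fit~(\ref{lp}) depends on $\beta$.
\end{remark}

\section{Optimality of $\widehat g_n$ among general summaries}
\label{lower}

Here nothing is assumed about the transformations or the estimator.

\begin{theorem}
\label{th2}
(i) If $d\leq2\gamma$, and in particular if $d\leq2$, then
$$
\RR_n(B)\geq c\rho_n(B)\qquad\text{for all }B\geq1 .
$$
(ii) For every $d$, there is $\eta>0$ such that the same inequality holds for all $B\geq n^{-\eta}B_n$. Consequently, in every dimension, $\RR_n(B)/\rho_n^*\to\infty$ whenever $B/B_n\to0$.

\noindent For $\gamma=1$, these statements remain true if the sample is known to be uniform on $S$.
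\end{theorem}

\begin{proof}
Write $\rho=\rho_n(B)$. Suppose first that the problem is global and $\rho=B^{-\beta/d}$. Put bumps of height $c\rho$ on a fixed affine function, over $J\asymp B$ cubes with $J\geq8(B+1)$. By the Varshamov--Gilbert bound~\cite[Lemma~2.9]{Tsy}, there are at least $2^{J/8}>2^B$ sets of bumps, any two of which differ in at least $J/8$ places. The corresponding frontiers are $c\rho$ apart in $L^1$. The estimator takes at most $2^B$ values, so one of these frontiers is at distance at least $c\rho/2$ from all of them. This settles that case.

Otherwise, use the laws of Section~\ref{preli} with $h=\rho^{1/\beta}$ and $\delta=c_1\rho$, where $c_1$ is small. In the local problem, take $t=h$ and $I$ centred at $x_0$ (or $I=E$ if $\beta=\infty$). In the global problem, take $t=1$ and $I=E$.

The frontiers of $P_{\theta,0}$ and $P_{\theta,1}$ differ by $c\delta h^d$ in $L^1(A_j)$. In the local problem they also differ by $\delta$ at $x_0$. By the triangle inequality, the sum of the two risks is at least this difference times $1-d_\theta$. Average over $\theta$. In the global problem, sum over the cubes $A_j$ and use $Jh^d\geq2^{-d}$. In both problems, the maximal risk is at least
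$$
c\delta\,(1-\E_\theta\,d_\theta),
$$
so it suffices to show that $\E_\theta\,d_\theta\leq1/2$. If $\rho=\rho_n^*$, this follows from $d_\theta\leq n\pi_\theta\leq Cc_1^\gamma$.

There remains the case where the second term in~(\ref{rloc}) or~(\ref{rglob}) is strictly the largest. By~(\ref{scales2}), $\eps=B^{1/\gamma}\rho$ in the local problem, and $\eps=n^{-2/(2\gamma+d)}$ in the global one. In both,
$$
B(h/t)^d(\rho/\eps)^\gamma=1\qquad\text{and}\qquad B(h/t)^d\geq1 .
$$
Hence $\delta\leq\rho\leq\eps$, and $(h/w)^d=nh^d\eps^\gamma\geq n\rho^\lambda\geq1$. So Proposition~\ref{prop3} applies. Moreover
$$
Bm/N=B(h/t)^d(\delta/\eps)^\gamma=c_1^\gamma ,
$$
and it only remains to check that $mq\leq1$.

If $d\leq2\gamma$, then $mq=m(w/h)^d=(\delta/\eps)^\gamma\leq1$. This proves (i).

For (ii), observe that $h/w\geq n^{c}$. In the local problem, this is because $(h/w)^d=N\geq B_n^{\loc}$. In the global problem, the present case forces $\beta>2$. Indeed $\rho>\rho_n^*$ gives $B<N$, while for finite $\beta$ we also have $B^{-\beta/d}<\rho\leq\eps=N^{-2/d}$. The claim then follows from $h\geq(\rho_n^*)^{1/\beta}$ and $w=n^{-1/(2\gamma+d)}$. On the other hand, $\rho/\rho_n^*$ is a fixed positive power of $B_n/B$, so $m\leq n\rho^\lambda\leq n^{C\eta}$. Thus $mq\leq1$ for small $\eta$. The last assertion of (ii) follows because $\RR_n(B)$ is nonincreasing in $B$.

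Finally, for $\gamma=1$ all the laws used above are uniform.
\end{proof}

\begin{remark}
For $d>2\gamma$, the theorems identify the critical sizes~(\ref{critical}) and the risk near them. We do not know whether Theorem~\ref{th1} is sharp over $\mathcal{P}$ for much smaller $B$. In the uniform submodel, the restriction in (i) is necessary. For an affine frontier, least squares regression of $2Y$ on $(1,X)$ uses finitely many sums and converges at rate $n^{-1/2}$, which beats $n^{-2/(d+2)}$ when $d\geq3$.
\end{remark}

\section{The bivariate uniform case}
\label{illus}

Take $d=\gamma=1$, as in~\cite{GJ2}. The table gives the values obtained from Theorems~\ref{th1} and~\ref{th2}, without logarithmic factors. Its last line is the number of bits needed merely to write down a frontier to accuracy $\rho_n^*$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
 & $\beta=2$ & $\beta=3$ & $\beta=5$ & affine\\
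\hline
Pointwise bound of~\cite{GJ2}, at best & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Pointwise rate with $O(\log n)$ sums & $n^{-4/7}$ & $n^{-3/5}$ & $n^{-5/8}$ & $n^{-2/3}$\\
Minimax rate $\rho_n^*$ & $n^{-2/3}$ & $n^{-3/4}$ & $n^{-5/6}$ & $n^{-1}$\\
\hline
Sums needed for $\rho_n^*$ at a point & $n^{1/9}$ & $n^{1/6}$ & $n^{2/9}$ & $n^{1/3}$\\
Sums needed for $\rho_n^*$ on $E$ & $n^{1/3}$ & $n^{1/3}$ & $n^{1/3}$ & $n^{1/3}$\\
Metric entropy at $\rho_n^*$ & $n^{1/3}$ & $n^{1/4}$ & $n^{1/6}$ & $1$\\
\hline
\end{tabular}
\end{center}

Beyond $\beta=2$, the estimate becomes shorter to describe, but the summary from which it is computed cannot shrink. Its size $n^{1/3}$ is the order of the number of convex hull vertices of a uniform sample in a disc~\cite{RS}. The proof explains why: a sample under a straight line contains that many points along a parabola, and the summary must be able to process these points first.

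The lower bounds do not cover transformations chosen after a first look at the data, nor summaries whose size may grow with the data received.

\section*{Appendix I: Information retained by a summary}

This appendix proves Proposition~\ref{prop3}. We place about $N$ points along a concave paraboloid and attach a random sign to each. A summary of these points retains about $B/N$ bits per sign. Yet a typical point among them lies in the bump above its own tangent hyperplane, while the others look like ordinary observations below that hyperplane.

\medskip
\noindent\textbf{Step 1. Interpolation.}
Choose indicator functions $F_\theta$, measurably in $\theta$, with $d_\theta=\E_{\theta,1}F_\theta(T)-\E_{\theta,0}F_\theta(T)$. For $0<s\leq1$, let $P_{\theta,s}=(1-s\pi_\theta)P_{\theta,0}+s\pi_\theta Q_\theta$ and
$$
\zeta_\theta(z)=\E_{\theta,s}[F_\theta(T)\mid Z_1=z]-\E_{\theta,s}F_\theta(T).
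$$
Since $T$ is symmetric and $Q_\theta-P_{\theta,s}=(1-s\pi_\theta)(Q_\theta-P_{\theta,0})$,
\begin{equation}
\label{deriv}
\frac{d}{ds}\E_{\theta,s}F_\theta(T)=\frac{n\pi_\theta}{1-s\pi_\theta}\int\zeta_\theta\,dQ_\theta .
\end{equation}
Let $R$ be the uniform law on $E\times[0,1]$. As measures,
\begin{equation}
\label{domin}
P_{\theta,s}\geq cf_0(z)\,dz,\qquad P_{\theta,s}\geq cR,\qquad P_{\theta,s}\geq c\,(sm/n)\,Q_\theta .
\end{equation}
Projecting $F_\theta(T)$ on sums of functions of one observation gives $n\int\zeta_\theta^2\,dP_{\theta,s}\leq1$. Also $q\geq(w/t)^{2\gamma}=(\eps/t)^\gamma\geq N/n$. Therefore
$$
\left|\int\zeta_\theta\,dR\right|\leq Cn^{-1/2}\leq C\sqrt{q/N}.
$$
It is thus enough to prove that, for each $s$,
\begin{equation}
\label{goal}
\E_\theta\left|\int\zeta_\theta\,d(Q_\theta-R)\right|\leq C\sqrt{\frac BN\left(q+\frac1{sm}\right)} .
\end{equation}
Indeed, Proposition~\ref{prop3} then follows from~(\ref{mixture}) by integrating~(\ref{deriv}) over $s$.

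Fix $s$ and write $P_\theta=P_{\theta,s}$. After centring $F_\theta$ and changing its sign if necessary, we may assume that
$$
\E_{\theta,s}F_\theta(T)=0,\qquad\E_{\theta,s}F_\theta(T)^2\leq1,\qquad\int\zeta_\theta\,d(Q_\theta-R)\geq0 .
$$

\medskip
\noindent\textbf{Step 2. Random paraboloids.}
Let $x_I$ be the centre of $I$. For $u=(u_0,u_1)\in\mathbb{R}\times\mathbb{R}^d$, put
$$
\Gamma_u(x)=u_0+u_1\cdot(x-x_I)-\frac{|x-x_I|^2}{2t},
$$
and let $H_u=\{(x,y)\in I\times[2,4];\ |y-\Gamma_u(x)|\leq\eps\}$. Let $\MM$ be the joint law of $\theta$ and of $z=(x,y)$ drawn from $Q_\theta$. For such a pair, define
$$
U(\theta,z)=\{u;\ |\Gamma_u(x)-y|\leq\eps,\ |\nabla\Gamma_u(x)-b|\leq w/t\}.
$$
The map $u\mapsto(\Gamma_u(x),\nabla\Gamma_u(x))$ is affine with unit Jacobian. So all these sets have the same volume $|U|\asymp\eps/N$. They lie in a fixed bounded set $\mathcal{U}$, since $\eps\leq w\leq t\leq1$.

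Let $\overline\MM$ be the law of $(\theta,z,u)$ when $u$ is uniform on $U(\theta,z)$. With a small constant $\kappa>0$, define the measures
$$
\mu_u(d\theta,dz)=\frac{\kappa N}{n|U|}\mathbf{1}\{u\in U(\theta,z)\}\,\MM(d\theta,dz),
$$
so that
\begin{equation}
\label{disint}
\mu_u(d\theta,dz)\,du=\frac{\kappa N}{n}\,\overline\MM(d\theta,dz,du).
\end{equation}

Under $\MM$, the pair $(x,y-\ell(x))$ is independent of $(b_0,b)$, and $x$ has density at most $Ct^{-d}$. Hence $(b,x,y)$ has density at most $Ct^{-d}$. Integrating $b$ over a ball of radius $w/t$, we find that the $z$-marginal of $\mu_u$ has density at most
\begin{equation}
\label{shell}
C\frac{\kappa N}{nt^d\eps}\mathbf{1}_{H_u}=C\kappa\eps^{\gamma-1}\mathbf{1}_{H_u}.
\end{equation}
In particular its total mass satisfies $|\mu_u|\leq C\kappa\eps^\gamma\leq1$.

Say that $z'=(x',y')$ is \textit{close} to $z$ if $|x'-x|\leq5w$. By~(\ref{shell}), for $\kappa$ small,
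\begin{equation}
\label{close}
\mu_u\{(\theta',z');\ z'\text{ is close to }z\}\leq C\kappa w^d\eps^\gamma\leq\frac1{2n}.
\end{equation}

For $u\in U(\theta,z)$, let $x_*=x+t(\nabla\Gamma_u(x)-b)$. Then $\nabla\Gamma_u(x_*)=b$ and $|x_*-x|\leq w$. The function $\ell-\Gamma_u-|\cdot-x_*|^2/(2t)$ is constant. Evaluating it at $x$ bounds its absolute value by $\delta+\eps+\eps/2\leq3\eps$. So the depth $\tau(z')=\ell(x')-y'$ satisfies
\begin{equation}
\label{depth}
\left|\tau(z')-\frac{|x'-x_*|^2}{2t}\right|\leq4\eps,\qquad z'\in H_u .
\end{equation}
If $z'\in H_u$ is not close to $z$, then $|x'-x_*|>4w$, and thus $\tau(z')\geq4\eps$.

\medskip
\noindent\textbf{Step 3. Hidden signs.}
Fix $u$, and draw independent labels $\omega_1,\dots,\omega_n$. Each is blank with probability $1-|\mu_u|$, and is otherwise a triple $(\theta_i,z_i^+,z_i^-)$, distributed according to $\mu_u\otimes R$. Draw also independent uniform signs $\xi_1,\dots,\xi_n$. Let $D_i$ be $z_i^+$ or $z_i^-$ according to $\xi_i$, or blank if $\omega_i$ is blank. Let $T'$ be the summary of the non-blank $D_i$, with an arbitrary fixed value if there are none. We write $\PP_u$ and $\E_u$ for this experiment.

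The signs are independent given $\omega$, so the mutual informations satisfy
$$
\sum_iI(\xi_i;T'\mid\omega)\leq I(\xi;T'\mid\omega)\leq B\log2 .
$$
Put $\widehat\xi=\E_u(\xi_1\mid T',\omega)$. By symmetry and Pinsker's inequality,
\begin{equation}
\label{info}
\E_u\widehat\xi^{\,2}\leq2I(\xi_1;T'\mid\omega)\leq2B/n .
\end{equation}

Let $\Omega$ be the event that $\omega_1$ is not blank and that no $z_i^+$ with $i\geq2$ is close to $z_1^+$. Write $(\theta,z)=(\theta_1,z_1^+)$. By~(\ref{close}), $\PP_u(\Omega\mid\omega_1)\geq1/2$ when $\omega_1$ is not blank.

Given $\omega_1$, $\xi_1$ and $\Omega$, the variables $D_2,\dots,D_n$ are independent and identically distributed. The non-blank part of their law is a measure $\nu$ depending only on $(u,z)$. It is bounded by the sum of $|\mu_u|R$ and the marginal in~(\ref{shell}) restricted to points not close to $z$. By~(\ref{domin}) and the end of Step~2, $\nu$ has a density $\chi$ with respect to $P_\theta$, and
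\begin{equation}
\label{chi}
\chi(z')\leq C\kappa\left(\frac{\eps}{\tau(z')}\right)^{\gamma-1}\mathbf{1}\{z'\in H_u,\ \tau(z')\geq4\eps\}+C\kappa\eps^\gamma .
\end{equation}
We fix $\kappa$ so small that $\chi\leq1/4$.

On $\Omega$, complete the $D_i$ to a sample. Put $Z_i=D_i$ if $D_i$ is not blank, and otherwise draw $Z_i$ independently from $(P_\theta-\nu)/(1-|\nu|)$. Given $\omega_1$, $\xi_1$ and $\Omega$, the points $Z_2,\dots,Z_n$ are then independent with law exactly $P_\theta$. Moreover, $D_i$ is obtained by keeping $Z_i$ with probability $\chi(Z_i)$.

Let $T$ be the summary of $Z_1,\dots,Z_n$. Define $G=0$ outside $\Omega$, and on $\Omega$
$$
G_0=\E_u[F_\theta(T)\mid\omega,\xi],\qquad G=\frac{G_0}{\PP_u(\Omega\mid\omega_1)} .
$$
By associativity and commutativity, $T$ is obtained by combining $T'$ with the added points. The conditional law of these points is determined by $\omega$. Therefore \textit{$G$ is a function of $(T',\omega)$}, and $\E_u(\xi_1G)=\E_u(\widehat\xi G)$. By~(\ref{info}) and the Cauchy--Schwarz inequality,
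\begin{equation}
\label{cs}
\int_{\mathcal{U}}\E_u(\xi_1G)\,du\leq C\left(\frac Bn\int_{\mathcal{U}}\E_uG^2\,du\right)^{1/2}.
\end{equation}

Now $\E_u(G_0\mid\omega_1,\xi_1,\Omega)=\zeta_\theta(Z_1)$. Put $\Psi=\E_u(G_0^2\mid\omega_1,\xi_1,\Omega)$. By~(\ref{disint}),
$$
\int_{\mathcal{U}}\E_u(\xi_1G)\,du=\frac{\kappa N}{2n}\E_\theta\int\zeta_\theta\,d(Q_\theta-R),\qquad
\int_{\mathcal{U}}\E_uG^2\,du\leq\frac{2\kappa N}{n}\overline\E\,\Psi .
$$
Here $\overline\E$ averages over $(\theta,z,u)\sim\overline\MM$ and over independent $z_1^-\sim R$ and $\xi_1$. Inserting these relations in~(\ref{cs}), we see that~(\ref{goal}) follows from
\begin{equation}
\label{second}
\overline\E\,\Psi\leq C\left(q+\frac1{sm}\right).
\end{equation}

\medskip
\noindent\textbf{Step 4. A given point is rarely kept.}
We show that
\begin{equation}
\label{rare}
\overline\E\,[\chi(z')\mid\theta]\leq Cq\qquad\text{for all }\theta,z' .
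\end{equation}
The second term of~(\ref{chi}) is at most $Cq$, since $\eps=w^2/t\leq(w/h)^2$. For the first, put $\sigma=(2\tau(z')/\eps)^{1/2}$, which we may assume to be at least $\sqrt8$.

Given $\theta$, the point $x$ has density at most $Ch^{-d}$ on $A_j$, and $x_*-x$ is independent of $x$ and uniform in a ball of radius $w\leq h$. So $x_*$ has density at most $Ch^{-d}$ and lies in a cube of side $3h$. By~(\ref{depth}), $z'\in H_u$ implies
$$
\bigl||x'-x_*|-\sigma w\bigr|\leq8w/\sigma .
$$
A sphere of radius at most $2\sigma w$ meets that cube in a set of surface measure at most $C\min(\sigma w,h)^{d-1}$. The mean of the first term of~(\ref{chi}) is therefore at most
$$
C\sigma^{2-2\gamma}h^{-d}\,\frac w\sigma\min(\sigma w,h)^{d-1}
=C\sigma^{1-2\gamma}\min(\sigma,h/w)^{d-1}(w/h)^d .
$$
For $1\leq\sigma\leq h/w$, this equals $C\sigma^{d-2\gamma}(w/h)^d\leq Cq$. For larger $\sigma$ it is decreasing. This proves~(\ref{rare}).

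\medskip
\noindent\textbf{Step 5. Proof of~(\ref{second}).}
Fix $\theta$, and let $F_\theta(T)=\sum_VF_V$ be the Hoeffding decomposition under $P_\theta^{\otimes n}$, recalled in Appendix~II. Here $V\subset\{1,\dots,n\}$, $F_\emptyset=0$ and $\sum_V\|F_V\|_2^2\leq1$. When $Z_1$ is fixed, the Hoeffding components in the other variables are $F_V+F_{V\cup\{1\}}(Z_1,\cdot)$, for $1\notin V$. Apply Lemma~\ref{lemthin} and use $2\chi\leq1/2$. This gives
\begin{align*}
\Psi\leq{}&2\sum_{V\neq\emptyset,\ 1\notin V}\int F_V^2\,2\chi(z_{\min V})\,dP_\theta^{\otimes V}\\
&+2\sum_{1\notin V}2^{-|V|}\int F_{V\cup\{1\}}(Z_1,\cdot)^2\,dP_\theta^{\otimes V}.
\end{align*}
The $F_V$ depend on $\theta$ but not on $(z,u)$. By~(\ref{rare}), the first sum has mean at most $Cq$.

The second sum depends only on $\theta$ and $Z_1$. Given $\theta$, the law of $Z_1$ is $(Q_\theta+R)/2$, which is at most $Cn(sm)^{-1}P_\theta$ by~(\ref{domin}). By symmetry, $\|F_V\|_2$ depends only on $|V|$. So the mean of the second sum is at most
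$$
\frac{Cn}{sm}\sum_{V\ni1}2^{1-|V|}\|F_V\|_2^2=\frac{C}{sm}\sum_V|V|\,2^{1-|V|}\|F_V\|_2^2\leq\frac C{sm}.
$$
This establishes~(\ref{second}), and with it Proposition~\ref{prop3}.

\section*{Appendix II: Auxiliary results}

The construction for Proposition~\ref{prop1} is a simple form of reproducible floating-point summation~\cite{DN}.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop1}]
Treat separately the positive and negative parts of each function, and let $\varphi\geq0$ be one such part. A state consists of an integer $e$ with $|e|\leq n^a$, and of counters $s_l\in\{0,\dots,n^2\}$ for $e-a-2\leq l\leq e$. Counters above position $e$ are read as zero.

The state $\psi(z)$ has $e=\max(\lfloor\log_n\varphi(z)\rfloor,-n^a)$, and its counters are the base $n$ digits of $\varphi(z)$ in these positions. To combine two states, take the larger $e$ and add the counters in the corresponding $a+3$ positions, capping them at $n^2$. For any order and any bracketing, the result is the largest $e$ together with the capped totals in these positions. So the operation is associative and commutative. There are at most $n^{C_a}$ states.

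With $n$ observations the cap is never reached. The discarded digits contribute at most $n\cdot n^{e-a-2}$, so $\sum_ls_ln^l$ is within $n^{e-a-1}$ of the true sum. Finally, $n^e\leq\max\{\max_i\varphi(Z_i),n^{-n^a}\}$. The product of these $2M$ semigroups is the required summary.
\end{proof}

\noindent The first lemma is the usual stability property of one-sided polynomial fits; see~\cite{JMR,STM} for related statements.

\begin{lemma}
\label{lemfit}
There are an integer $J_0$ and a constant $C$, depending only on $d$ and $k$, with the following property. Let a cube $A$ be divided into $J_0^d$ equal cubes, and let $\eta\geq0$. Let $\Lambda$ be a polynomial of degree at most $k$ such that $\int_A\Lambda\leq0$ and $\Lambda\geq-\eta$ at some point of each small cube. Then $\sup_A|\Lambda|\leq C\eta$.
\end{lemma}

\begin{proof}
Rescale $A$ to the unit cube. Since the polynomials form a finite-dimensional space, $\|\nabla\Lambda\|_\infty\leq C'\|\Lambda\|_\infty$ and $\|\Lambda\|_\infty\leq C'\int|\Lambda|$. As $\int\Lambda\leq0$, we have $\int|\Lambda|\leq2\int\Lambda_-$. Hence
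$$
\|\Lambda\|_\infty\leq2C'\left(\eta+C'\sqrt d\,\|\Lambda\|_\infty/J_0\right),
$$
and it suffices to take $J_0\geq4C'^2\sqrt d$.
\end{proof}

\noindent Recall the Hoeffding decomposition~\cite{Hoe,ES}. A square integrable function $F$ of independent variables is an orthogonal sum $\sum_VF_V$, where $F_V$ depends only on the variables indexed by $V$ and has mean zero in each of them. The second lemma bounds the part of $F$ that can be predicted from a thinned sample.

\begin{lemma}
\label{lemthin}
Let the $Z_i$ be independent with law $P$, and let $0\leq\chi\leq1/4$ be measurable. Independently for each $i$, let $D_i=Z_i$ with probability $\chi(Z_i)$, and let $D_i$ be blank otherwise. Then
$$
\E\left[\E(F\mid D)^2\right]\leq\sum_V\E\Bigl[F_V^2\prod_{i\in V}2\chi(Z_i)\Bigr].
$$
\end{lemma}

\begin{proof}
Put $\bar\chi=\int\chi\,dP$, and let $f$ be a centred function of one variable. Then $\E(f(Z_i)\mid D_i)$ equals $f(D_i)$ if $D_i$ is not blank, and $-\int f\chi\,dP/(1-\bar\chi)$ otherwise. Its second moment is
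$$
\int f^2\chi\,dP+\frac{\left(\int f\chi\,dP\right)^2}{1-\bar\chi}\leq\frac1{1-\bar\chi}\int f^2\chi\,dP\leq2\int f^2\chi\,dP .
$$
Conditioning in one coordinate preserves the mean zero property in the others. We may therefore apply this inequality to $F_V$ one coordinate at a time, which gives
$$
\E\left[\E(F_V\mid D)^2\right]\leq\E\Bigl[F_V^2\prod_{i\in V}2\chi(Z_i)\Bigr].
$$
Each $\E(F_V\mid D)$ depends only on $(D_i)_{i\in V}$ and has mean zero in each of these variables. These terms are thus orthogonal, and summing over $V$ completes the proof.
\end{proof}

\end{document}
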